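\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ve}[1]{\bm{#1}}
\newcommand{\tp}{\tilde{\ve{p}}}
\newcommand{\tq}{\tilde{\ve{q}}}
\newcommand{\cth}{\check{\ve{\theta}}}
\newcommand{\Cos}{\tilde{\Delta}_t^d}
\newcommand{\Surf}{\tilde{V}_t^d}
\newcommand{\rHG}{\rho_{t\text{-HG}}}
\newcommand{\rNH}{\rho_{t\text{-NH}}}
\newcommand{\rNHp}{\rho^{+}_{t\text{-NH}}}
\newcommand{\rvar}{\rho_{t\text{-var}}}

\title{A Short Proof of the Tempered Hilbert Isometries\\
via the Tempered Softmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Tempered Exponential Measures (TEMs) have three natural
parameterizations. The main result of Amid, Nielsen, Nock and Warmuth
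states that two of them are isometries for the tempered Hilbert distance.
We give one short proof for all three by working with their common inverse,
the tempered softmax. One identity shows that this map preserves distances
on the whole parameter domain. One sign change gives the bijectivity that
the original proof only asserts. No Lagrange multiplier has to be computed
or cancelled. The same identity shows that the constrained isometry is true
as printed exactly when $t\le1$, and for every $t<2$ once an absolute value
is removed from the definition of the target distance. The unconstrained
isometry is onto once parameters at distance zero are identified.
\end{abstract}

\section{Introduction}

Tempered Exponential Measures (TEMs) \citep{clustering} deform exponential
families in two ways. The logarithm is replaced by a tempered logarithm
$\log_t$, and it is a power of the density that has unit mass. They have
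been used in boosting \citep{boosting} and in optimal transport
\citep{transport}. On a finite set, TEMs form a curved copy of the simplex
called the co-simplex. \citet{source} equip it with a tempered Hilbert
distance. Their Theorems~3 and~4 (in their Section~3.4) state that the
constrained and the unconstrained natural parameters give isometric models
of this space.

The case $t=1$ is classical. The cross-ratio distance of \citet{hilbert}
extends to the rays of a cone \citep{birkhoff}, and on the simplex the
coordinatewise logarithm turns it into a norm distance
\citep{nussbaum,harpe}. A short account is in \citet[Section~3.1]{lemmens}.
\citet{nielsensun} use this model for graph embeddings and note that the
logarithmic coordinates need no normalization. Equivalently, the Hilbert
distance between two softmax outputs is the variation semi-norm of the
difference of the logits, the form used by \citet{head}. For general $t$,
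\citet[Figure~2 and Remark~2]{source} already point out that their variation
distance is unaffected by rescaling the measures.

We make that invariance the whole of the distance argument. The original
route, which is the only one we know of for $t\ne1$, first computes a
Lagrange multiplier from a tangent projection, with a separate limit at
$t=1$. It then cancels the multipliers in a fourfold $t$-difference, and
does a second calculation for the variation distance. Bijectivity is stated
without proof. That route is already brief, so the saving is a matter of a
few steps. Here a single identity, in which no normalizer occurs, replaces
both calculations. The intermediate value theorem replaces the computation
of the multiplier and proves bijectivity at the same time. (Such
monotonicity arguments are the usual way to normalize deformed exponential
families; see \citealp{montrucchio}.) We use no lemma of \citet{source}, and
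we do not assume the classical isometry.

The printed statements need two corrections. The constrained one is false
for $1<t<2$ because of an absolute value, and the unconstrained map is not
onto $\mathbb{R}^d$. Theorem~\ref{thm:main} proves the constrained statement
as printed for $t\le1$, and both corrected statements for all $t<2$.
Proposition~\ref{prop:sharp} shows that in both places a correction is
unavoidable.

\section{Discrete TEMs and Their Parameters}

\subsection{A Primer on the Tempered Softmax}

\paragraph{Definitions}
Fix $d\ge2$ and $t<2$, and put $t^*=1/(2-t)$. Scalar operations act on
vectors coordinatewise. The tempered logarithm
\[
  \log_t x=\frac{x^{1-t}-1}{1-t}\qquad(\log_1=\log)
\]
is continuous and strictly increasing on $(0,\infty)$, and $\log_t1=0$. Its
range is $I_t=\{a\in\mathbb{R}:1+(1-t)a>0\}$, and its inverse is
$\exp_t:I_t\to(0,\infty)$. The $t$-sum and $t$-difference
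\citep{nivanen,borges} of $a,b\in I_t$ are
\begin{equation}\label{eq:ops}
  a\oplus_t b=\log_t(\exp_t a\cdot\exp_t b),\qquad
  a\ominus_t b=\log_t\frac{\exp_t a}{\exp_t b}.
\end{equation}
Outside $I_t$ the usual extension of $\exp_t$ equals $0$ or $\infty$, so
even $a\ominus_t a$ is undefined. Parameters therefore range over $I_t^d$.
Likewise, measures have positive coordinates, since the Hilbert distance is
defined on the open simplex.

\paragraph{Co-simplex and Softmax}
The discrete TEMs form the \emph{co-simplex}
\[
  \Cos=\Big\{\tp\in(0,\infty)^d:\sum_i\tilde p_i^{\,1/t^*}=1\Big\}.
\]
The \emph{tempered softmax} $\sigma:I_t^d\to\Cos$, written $\check f_t^*$ by
\citet{source}, sends $\ve v$ to the only positive multiple of
$\exp_t\ve v$ in the co-simplex:
\[
  \sigma(\ve v)=
  \frac{\exp_t\ve v}{\big(\sum_i(\exp_t v_i)^{1/t^*}\big)^{t^*}}.
\]
Its \emph{fiber} over $\tp$ is thus
\begin{equation}\label{eq:fiber}
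  \sigma^{-1}(\tp)=\{\log_t(c\,\tp):c>0\}.
\end{equation}

\subsection{Parameterizations as Points of a Fiber}

Each parameterization of \citet{source} selects one point of
\eqref{eq:fiber}.

\paragraph{Minimal Form}
The choice $c=1/\tilde p_d$ gives
$\hat{\ve\theta}(\tp)=\log_t(\tp/\tilde p_d)$. We keep the last coordinate,
which is $0$.

\paragraph{Overparameterized Forms}
The choice $c=1$ gives the \emph{unconstrained} parameter
$\ve\theta(\tp)=\log_t\tp$. The \emph{constrained} parameter $\cth(\tp)$ is
the point of the fiber orthogonal to $\tp^{1-t}$, the normal to the
co-simplex at $\tp$. In other words, it is the point of the fiber on the
surface
\begin{equation}\label{eq:surface}
  \Surf=\{\ve v\in I_t^d:\ve v\cdot\sigma(\ve v)^{1-t}=0\}.
\end{equation}
Its existence and uniqueness are part of Theorem~\ref{thm:main}.

\begin{remark}
This is the same map as in \citet{source}, where $c$ is written
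$\exp_t\lambda_t=1/\tilde\lambda_t$. Indeed, for $t\ne1$ the orthogonality
condition reads
$c^{1-t}\sum_i\tilde p_i^{\,2-2t}=\sum_i\tilde p_i^{\,1-t}$, and for $t=1$
it reads $c^d\prod_i\tilde p_i=1$. These are the values in their
Proposition~1 and Remark~1. Neither formula is used below.
\end{remark}

\section{Isometries of the Tempered Co-simplex}

\subsection{Distances on Measures and on Parameters}

For a positive vector $\ve z$, let $R(\ve z)=\max_i z_i/\min_i z_i\ge1$.
This ratio does not change when $\ve z$ is rescaled. The
\emph{$t$-Hilbert distance} on the co-simplex is
\begin{equation}\label{eq:hg}
  \rHG(\tp,\tq)=\log_t R(\tp/\tq).
\end{equation}
Appendix~\ref{app:funk} checks that this agrees with its description as a
$t$-symmetrized Funk distance.

For $\ve v,\ve v'\in I_t^d$, put $\ve u=\ve v\ominus_t\ve v'$.
\citet{source} use two distances between parameters. One is the
$t$-variation of $\ve u$. The other is the least $r$ for which $\ve u$ lies
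in the ball $\{\ve u:|u_i\ominus_t u_j|\le r\text{ for all }i\ne j\}$. Thus
\[
  \rvar(\ve v,\ve v')=\big(\max_i u_i\big)\ominus_t\big(\min_j u_j\big),
  \qquad
  \rNH(\ve v,\ve v')=\max_{i\ne j}|u_i\ominus_t u_j|.
\]
Removing the absolute value from the definition of the ball gives
\[
  \rNHp(\ve v,\ve v')=\max_{i\ne j}\,(u_i\ominus_t u_j).
\]
As in their paper, the word ``distance'' does not imply the triangle
inequality. An \emph{isometry} is a bijection that preserves distances.

\subsection{The Non-linear Embeddings}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $t<2$. For all $\ve v,\ve v'\in I_t^d$,
\begin{equation}\label{eq:main}
  \rvar(\ve v,\ve v')=\rNHp(\ve v,\ve v')
  =\rHG\big(\sigma(\ve v),\sigma(\ve v')\big),
\end{equation}
and $\rNH=\rNHp$ when $t\le1$. Moreover:
\begin{itemize}
\item[(i)] The constrained map $\cth$ is well defined and is an isometry
from $(\Cos,\rHG)$ onto $(\Surf,\rNHp)$. For $t\le1$ it is therefore an
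isometry onto $(\Surf,\rNH)$.
\item[(ii)] The unconstrained map $\ve\theta=\log_t$ embeds $(\Cos,\rHG)$
isometrically in $(I_t^d,\rvar)$. It is onto once points at distance zero
are identified.
\item[(iii)] The minimal map $\hat{\ve\theta}$ is an isometry from
$(\Cos,\rHG)$ onto $(I_t^{d-1}\times\{0\},\rvar)$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) correspond to Theorems~3 and~4 of \citet{source}, and
\eqref{eq:main} contains the corrected form of their Remark~2. The proof is
in Appendix~\ref{app:proofs}. By \eqref{eq:main}, \emph{any} rule that
selects one point in each fiber preserves distances. All that depends on the
parameterization is the check that its target meets each fiber exactly once.

\begin{remark}
The formula for $\log_t$ enters the proof only in the comparison of $\rNH$
with $\rNHp$. The rest holds unchanged if $\log_t$ is replaced throughout,
including in \eqref{eq:hg}, by any continuous strictly increasing function
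on $(0,\infty)$ that vanishes at $1$. Examples are the deformed logarithms
of \citet{naudts}.
\end{remark}

\subsection{Necessity of the Corrections}

\begin{proposition}\label{prop:sharp}
Let $d\ge2$.
\begin{itemize}
\item[(i)] If $1<t<2$, then for all distinct $\tp,\tq\in\Cos$,
\[
  \rNH\big(\cth(\tp),\cth(\tq)\big)=\log_{2-t}R(\tp/\tq)>\rHG(\tp,\tq).
\]
In this range there is no isometry at all from $(\Cos,\rHG)$ onto
$(\Surf,\rNH)$.
\item[(ii)] For no $t<2$ is there an isometry from $(\Cos,\rHG)$ onto the
whole of $(I_t^d,\rvar)$.
\end{itemize}
\end{proposition}

For an example, take $d=2$ and $t=3/2$, so that $\log_t x=2-2/\sqrt{x}$. The
TEMs $\tp=(1/9,4/9)$ and $\tq=(1/4,1/4)$ have constrained parameters
$(-2/5,4/5)$ and $(0,0)$. Here $u_2\ominus_t u_1=\log_t4=1$, while
$u_1\ominus_t u_2=\log_t(1/4)=-2$. Hence $\rHG=\rNHp=1$ but $\rNH=2$. The
step of the original proof that fails for $t>1$ is the replacement of
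$\max_{i\ne j}|\log_t(z_i/z_j)|$ by $\log_t R(\ve z)$, where
$\ve z=\tp/\tq$.

\section{Conclusion}

The three parameterizations of discrete TEMs are right inverses of the
tempered softmax, and the softmax preserves distances on its whole domain.
This proves the three isometries together (Theorem~\ref{thm:main}). It also
determines the distance defined with absolute values at every temperature:
it is $\log_t R$ for $t\le1$ and $\log_{2-t}R$ for $1<t<2$
(Proposition~\ref{prop:sharp}). In the latter range, an isometric model
should use $\rvar$, or equivalently $\rNHp$.

\begin{thebibliography}{99}

\bibitem[Amid et~al.(2023a)]{clustering}
E.~Amid, R.~Nock, and M.~K. Warmuth.
Clustering above exponential families with tempered exponential measures.
In \emph{AISTATS}, 2023a.

\bibitem[Amid et~al.(2023b)]{transport}
E.~Amid, F.~Nielsen, R.~Nock, and M.~K. Warmuth.
Optimal transport with tempered exponential measures.
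arXiv:2309.04015, 2023b.

\bibitem[Amid et~al.(2023c)]{source}
E.~Amid, F.~Nielsen, R.~Nock, and M.~K. Warmuth.
The tempered Hilbert simplex distance and its application to non-linear
embeddings of TEMs. arXiv:2311.13459, 2023c.

\bibitem[Birkhoff(1957)]{birkhoff}
G.~Birkhoff. Extensions of Jentzsch's theorem.
\emph{Trans. Amer. Math. Soc.}, 85, 1957.

\bibitem[Borges(2004)]{borges}
E.~P. Borges. A possible deformed algebra and calculus inspired in
nonextensive thermostatistics. \emph{Physica A}, 340, 2004.

\bibitem[de~la Harpe(1993)]{harpe}
P.~de~la Harpe. On Hilbert's metric for simplices.
In \emph{Geometric Group Theory, Vol.~1}. Cambridge University Press, 1993.

\bibitem[Hilbert(1895)]{hilbert}
D.~Hilbert. \"Uber die gerade Linie als k\"urzeste Verbindung zweier Punkte.
\emph{Math. Ann.}, 46, 1895.

\bibitem[Lemmens and Nussbaum(2014)]{lemmens}
B.~Lemmens and R.~Nussbaum. Birkhoff's version of Hilbert's metric and its
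applications in analysis. In \emph{Handbook of Hilbert Geometry}. EMS, 2014.
arXiv:1304.7921.

\bibitem[Montrucchio and Pistone(2017)]{montrucchio}
L.~Montrucchio and G.~Pistone. A class of non-parametric deformed
exponential statistical models. arXiv:1709.01430, 2017.

\bibitem[Naudts(2002)]{naudts}
J.~Naudts. Deformed exponentials and logarithms in generalized
thermostatistics. arXiv:cond-mat/0203489, 2002.

\bibitem[Nielsen and Sun(2023)]{nielsensun}
F.~Nielsen and K.~Sun. Non-linear embeddings in Hilbert simplex geometry.
In \emph{TAG-ML}, PMLR 221:254--266, 2023.

\bibitem[Nivanen et~al.(2003)]{nivanen}
L.~Nivanen, A.~Le~M\'ehaut\'e, and Q.~A. Wang. Generalized algebra within a
nonextensive statistics. \emph{Rep. Math. Phys.}, 52, 2003.

\bibitem[Nock et~al.(2023)]{boosting}
R.~Nock, E.~Amid, and M.~K. Warmuth.
Boosting with tempered exponential measures. arXiv:2306.05487, 2023.

\bibitem[Nussbaum(1988)]{nussbaum}
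R.~D. Nussbaum. Hilbert's projective metric and iterated nonlinear maps.
\emph{Mem. Amer. Math. Soc.}, 75(391), 1988.

\bibitem[Somasundaram et~al.(2026)]{head}
A.~Somasundaram, C.~Guille-Escuret, A.~Moreno, Z.~Liu, and E.~Xing.
Toward a first-principles update geometry for the language-model head.
arXiv:2608.22253, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Distances.}
Put $\ve z=\exp_t\ve v/\exp_t\ve v'$ and $R=R(\ve z)$. Since $\ve z$ is a
positive multiple of $\sigma(\ve v)/\sigma(\ve v')$, the last term of
\eqref{eq:main} is $\log_t R$. By \eqref{eq:ops}, we have
$\ve u=\log_t\ve z$ and
\begin{equation}\label{eq:key}
  u_i\ominus_t u_j=\log_t(z_i/z_j).
\end{equation}
As $\log_t$ is increasing, the maximum of \eqref{eq:key} over $i\ne j$ is
$\log_t R$, attained at a largest $u_i$ and a smallest $u_j$. This proves
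\eqref{eq:main}. The minimum is $\log_t(1/R)=-R^{t-1}\log_t R$, so
\begin{equation}\label{eq:abs}
  \rNH(\ve v,\ve v')=\max(1,R^{t-1})\,\log_t R,
\end{equation}
which is $\log_t R$ when $t\le1$.

\medskip\noindent\textbf{Bijectivity.}
By \eqref{eq:main}, it remains to show that each target has exactly one
point over each $\tp\in\Cos$. For (i), the point $\log_t(c\,\tp)$ lies on
$\Surf$ if and only if
\[
  \sum_i\tilde p_i^{\,1-t}\log_t(c\,\tilde p_i)=0.
\]
Every term is continuous and strictly increasing in $c$, negative for small
$c$, and positive for large $c$. Hence there is exactly one root. For (ii),
$\rvar(\ve v,\ve v')=0$ means that $\ve z$ is constant, that is,
$\sigma(\ve v)=\sigma(\ve v')$. So the classes of points at distance zero
are the fibers. For (iii), the last coordinate of $\log_t(c\,\tp)$ vanishes
exactly when $c=1/\tilde p_d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
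Distinct points of $\Cos$ are not proportional, so $R=R(\tp/\tq)>1$.

(i) For $t>1$, equation \eqref{eq:abs} gives
\[
  \rNH\big(\cth(\tp),\cth(\tq)\big)=R^{t-1}\log_t R
  =\frac{R^{t-1}-1}{t-1}=\log_{2-t}R,
\]
which exceeds $\log_t R$. Every $R>1$ occurs, as one sees by rescaling
$(R,1,\dots,1)$ and $(1,\dots,1)$ into $\Cos$. Thus $\rNH$ is unbounded on
$\Surf$. On the other hand, $\rHG=\log_t R<1/(t-1)$ on all of $\Cos$, so the
two spaces are not isometric.

(ii) Distinct points of one fiber are at $\rvar$-distance zero, whereas
distinct TEMs are at distance $\log_t R>0$.
\end{proof}

\section{The $t$-Hilbert Distance from the Funk Distance}\label{app:funk}

For completeness we derive \eqref{eq:hg} from its geometric description. The
calculation is known \citep[proof of Theorem~2.2]{lemmens}, and its tempered
form is Lemma~1 of \citet{source}.

Let $\tp\ne\tq$ have co-densities $\ve p=\tp^{1/t^*}$ and
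$\ve q=\tq^{1/t^*}$. Their tempered Funk distance is defined as
\[
  t^*\log_{t^*}\frac{\|\ve p-\ve b\|}{\|\ve q-\ve b\|},
\]
where $\ve b$ is the point at which the ray from $\ve p$ through $\ve q$
leaves the probability simplex. Put $m=\max_i\tilde p_i/\tilde q_i$ and
$M=m^{1/t^*}=\max_i p_i/q_i>1$. The point $(M\ve q-\ve p)/(M-1)$ lies on
that ray, has nonnegative coordinates, and has a zero coordinate, so it is
$\ve b$. It satisfies $\ve p-\ve b=M(\ve q-\ve b)$. Since $(1-t^*)/t^*=1-t$,
the Funk distance is $t^*\log_{t^*}M=\log_t m$. Its $t$-sum with the reverse
distance is
\[
  \log_t\max_i\frac{\tilde p_i}{\tilde q_i}\;\oplus_t\;
  \log_t\max_j\frac{\tilde q_j}{\tilde p_j}=\log_t R(\tp/\tq),
\]
which is \eqref{eq:hg}. For $\tp=\tq$, both descriptions give $0$.

\end{document}
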